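\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\vq}{\mathbf{q}}
\newcommand{\vg}{\mathbf{g}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ldp}{(\!(}
\newcommand{\rdp}{)\!)}

\title[Auxiliary space preconditioning for weak Galerkin]{A short analysis of the auxiliary space preconditioner for the weak Galerkin method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short, self-contained proof of the theorem of Chen, Wang, Wang and Ye that their auxiliary space preconditioner for the weak Galerkin method yields a condition number bounded independently of the mesh size. The setting is theirs: Raviart--Thomas or Brezzi--Douglas--Marini weak gradients of any fixed degree, shape-regular quasi-uniform simplicial meshes in 2D or 3D, and the usual spectral hypotheses on the smoother and the auxiliary solver. The proof attaches to each element the interval spanned by the values of a weak function. The length of this interval measures the energy, the intervals around a vertex overlap, and the prolongation never enlarges an interval. A stable splitting follows in a few lines, and an orthogonal projection carries it to the reduced system. The additive preconditioner is treated under the original hypotheses. For the multiplicative one we assume that the smoother converges, with $\lambda_{\max}(RA)$ bounded away from $2$. The original statement omits such a condition, and we show that it is false without one.
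\end{abstract}

\maketitle

\section{Introduction}

We are concerned with the Dirichlet problem
\begin{equation}\label{eq:pde}
-\nabla\cdot(\mathbb A\nabla u)=f\quad\text{in }\Omega,\qquad u=0\quad\text{on }\partial\Omega,
\end{equation}
on a bounded polygonal or polyhedral domain $\Omega\subset\mathbb R^d$, $d=2,3$. The coefficient $\mathbb A$ is a measurable symmetric matrix field whose eigenvalues lie in a fixed interval $[\alpha,\beta]$, $\alpha>0$.

The weak Galerkin method of Wang and Ye \cite{WangYe} approximates $u$ by independent polynomials on elements and on faces. Chen, Wang, Wang and Ye \cite{CWWY} preconditioned the resulting operator $A$ by combining a smoother $R$ with a solver for continuous piecewise linear elements, following Xu's auxiliary space method \cite{Xu96}. Their main result (Theorem 3.7 and the last theorem of Section 4 in the arXiv version, to which all our references are made) bounds the condition number independently of the mesh size. It covers both the original system and the reduced system for the face unknowns. Our purpose is to prove this result more simply.

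We work on shape-regular quasi-uniform simplicial meshes, with the two families of elements in \cite{CWWY} and with the hypotheses \eqref{eq:R}--\eqref{eq:cB} made there on the smoother and the auxiliary solver. For both systems we prove the following (Theorems \ref{thm:full} and \ref{thm:reduced}).
\begin{itemize}
\item The additive preconditioner $B$ is symmetric positive definite, and $\kappa(BA)\le C$.
\item If $\omega=\lambda_{\max}(RA)<2$, the multiplicative preconditioner is symmetric positive definite, and $\kappa(BA)\le C/(2-\omega)$.
\end{itemize}
The condition on $\omega$ is not stated in \cite{CWWY}. It holds for the symmetric Gauss--Seidel smoother used in the experiments there, and it cannot be dropped (Remark \ref{rem:omega}).

The closest other work is by Li and Xie. They analyzed a multiplicative method for the original system in \cite{LiXie}, an additive method for the face unknowns in \cite{LiXieBPX}, and, with Zhang, a multiplicative method for the face unknowns in \cite{LXZ}. The shortest earlier argument that we know is \cite[Section 3]{LiXieBPX}, which starts from an assumed equivalence between the energy and a face seminorm. All these proofs, like that of \cite{CWWY}, construct an averaging operator into the linear elements. They then establish its stability and its approximation property by passing between vertex values, face norms and element norms. The multiplicative analyses in \cite{LiXie,LXZ} also use an extension of the Xu--Zikatanov identity.

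We replace these estimates by inclusions of intervals. The values of a weak function $v$ on an element and its faces span an interval, whose length is equivalent to the scaled local energy. Around a vertex these intervals have a connected union. Take \emph{any} point of that union as the vertex value of a piecewise linear function $w$, choosing zero on the boundary. On each element, $v$, $w$ and the prolongation of $w$ then take their values in one short interval, which gives stability and approximation at once. No averaging operator, trace inequality, interpolation error estimate, commuting property or discrete Poincar\'e inequality is needed, nor a lower bound for a spectral radius. The reduced system takes only a few more lines, and the passage through piecewise constant coefficients in \cite{CWWY} is avoided. From finite element theory we use only affine scaling and the Piola transformation.

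Several ingredients are not ours. Walking from element to element around a vertex underlies the estimates for averaging operators; see \cite{Oswald,Brenner} and the papers above. Deriving spectral bounds from a stable splitting is the standard argument of \cite{Lions,Xu96}. That a convergent smoother makes the multiplicative combination positive definite, whatever the scaling of the inner solver, is known from \cite{Hu}. Composing the prolongation with the discrete harmonic extension is done in \cite{CWWY}; see also \cite{KLS}. What we add is the argument by intervals and the resulting economy. We include proofs of the known steps, so that no result of these papers is assumed.

Section \ref{sec:wg} recalls the scheme and expresses its norms through intervals. Section \ref{sec:prec} treats the original system, and Section \ref{sec:reduced} the reduced one. The algorithm is unchanged, so we refer to \cite{CWWY} for numerical results.

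\section{The weak Galerkin scheme and its local ranges}\label{sec:wg}

In this section we fix the notation and prove the one local estimate on which everything rests.

Let $\T_h$ be a conforming, shape-regular, quasi-uniform mesh of closed simplices of size $h$. The word \emph{face} means edge when $d=2$. We write $(\cdot,\cdot)_K$ and $\langle\cdot,\cdot\rangle_{\partial K}$ for $L^2$ inner products, with norms $\|\cdot\|_K$ and $\|\cdot\|_{\partial K}$, and omit the subscript for $\Omega$. The constants hidden in $\lesssim$ and in its two-sided version $\simeq$ depend only on $d$, $\alpha$, $\beta$, the degree $j$, the shape-regularity and quasi-uniformity constants, and the constants in the stated hypotheses.

Let $\PP_k$ denote the polynomials of degree at most $k$. Fix $j\ge0$ and one of the two choices
\begin{align*}
&\text{Raviart--Thomas (RT):} && l=j, && G_j=[\PP_j]^d+\vx\,\PP_j,\\
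&\text{Brezzi--Douglas--Marini (BDM):} && l=j+1, && G_j=[\PP_{j+1}]^d.
\end{align*}
A \emph{weak function} $v=\{v_0,v_b\}$ consists of a polynomial $v_0\in\PP_j$ on each element and a polynomial $v_b\in\PP_l$ on each face. The space $V_h$ consists of the weak functions with $v_b=0$ on boundary faces. On an element $K$ with outward normal $\bn$, the weak gradient $\nabla_wv\in G_j$ is determined by
\begin{equation}\label{eq:dwg}
(\nabla_wv,\vq)_K=-(v_0,\nabla\cdot\vq)_K+\langle v_b,\vq\cdot\bn\rangle_{\partial K}\qquad\text{for all }\vq\in G_j.
\end{equation}
The scheme seeks $u_h\in V_h$ with
\begin{equation}\label{eq:wg}
a_h(u_h,v):=(\mathbb A\nabla_wu_h,\nabla_wv)=(f,v_0)\qquad\text{for all }v\in V_h.
\end{equation}
As in \cite{CWWY}, we equip $V_h$ with the inner product
\[
\ldp u,v\rdp=\sum_{K\in\T_h}\big[(u_0,v_0)_K+h\langle u_0-u_b,v_0-v_b\rangle_{\partial K}\big],
\]
and write $\|v\|_{0,h}^2=\ldp v,v\rdp$ and $\|v\|_A^2=a_h(v,v)$. The auxiliary space $\cV_h\subset H_0^1(\Omega)$ consists of the continuous piecewise linear functions on $\T_h$. It carries the $L^2$ inner product and the energy norm $\|w\|_{\cA}^2=(\mathbb A\nabla w,\nabla w)$.

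\begin{definition}
The \emph{range} $J_K(v)$ of a weak function on $K$ is the smallest closed interval containing all values of $v_0$ on $K$ and of $v_b$ on the faces of $K$. Its length is $|J_K(v)|$, and $m_K(v)=\max\{|t|:t\in J_K(v)\}$. For $w\in\cV_h$ we set $J_K(w)=w(K)$.
\end{definition}

Let $\hat K=\{\vx:x_i\ge0,\ \sum_ix_i\le1\}$, let $F(\vx)=M\vx+\mathbf b$ map $\hat K$ onto $K$, and put $\hat v=v\circ F$. The Piola transformation $\vq\circ F=|\det M|^{-1}M\hat\vq$ maps $G_j$ onto itself, preserves both terms on the right of \eqref{eq:dwg}, and satisfies $\|\vq\|_K^2\simeq h^{2-d}\|\hat\vq\|_{\hat K}^2$; see \cite[Chapter 2]{BBF}. Dividing \eqref{eq:dwg} by $\|\vq\|_K$ and taking the supremum over $\vq$, we get
\begin{equation}\label{eq:piola}
\|\nabla_wv\|_K^2\simeq h^{d-2}\|\nabla_w\hat v\|_{\hat K}^2 .
\end{equation}

The next fact is due to \cite{WangYe}. We prove it with explicit test fields, so that even the unisolvence of the mixed elements is not needed.

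\begin{lemma}\label{lem:kernel}
$\nabla_wv=0$ on $K$ if and only if $J_K(v)$ is a single point.
\end{lemma}

\begin{proof}
Constants have zero weak gradient by the divergence theorem. Conversely, let $\nabla_wv=0$. By \eqref{eq:piola} we may take $K=\hat K$, with any prescribed face placed at $e=\hat K\cap\{\sum_ix_i=1\}$. A field $\vq=(x_1p_1,\dots,x_dp_d)$ has zero normal component on the other faces. If it belongs to $G_j$, integration by parts in \eqref{eq:dwg} gives
\begin{equation}\label{eq:test}
(\vg,\vq)_K+d^{-1/2}\int_e(v_b-v_0)\sum_ix_ip_i=0,\qquad \vg=\nabla v_0 .
\end{equation}

First take $p_i=g_i-\vx\cdot\vg$. Then $\vq\in[\PP_j]^d+\vx\,\PP_j\subset G_j$, and $\sum_ix_ip_i$ vanishes on $e$. So $(\vg,\vq)_K=0$. But by the Cauchy--Schwarz inequality,
\[
\vg\cdot\vq=\sum_ix_ig_i^2-\Big(\sum_ix_ig_i\Big)^2\ge\Big(1-\sum_ix_i\Big)\sum_ix_ig_i^2 .
\]
Hence $\vg=0$, and $v_0$ is a constant $c$.

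Next let $p\in\PP_l$ extend $v_b-c$ from $e$ to $\mathbb R^d$. In the RT case take every $p_i=p$. In the BDM case multiply the constant term of $p$ by $\sum_ix_i$, and write the resulting polynomial as $\sum_ix_ip_i$ with $p_i\in\PP_j$. In both cases $\vq\in G_j$ and $\sum_ix_ip_i=v_b-c$ on $e$. Now \eqref{eq:test} gives $v_b=c$ on $e$.
\end{proof}

\begin{lemma}\label{lem:norms}
For $v\in V_h$ and $w\in\cV_h$,
\begin{gather*}
\|v\|_A^2\simeq h^{d-2}\sum_K|J_K(v)|^2,\qquad
\|w\|_{\cA}^2\simeq h^{d-2}\sum_K|J_K(w)|^2,\\
\|v\|_{0,h}^2\simeq h^{d}\sum_Km_K(v)^2 .
\end{gather*}
\end{lemma}

\begin{proof}
On a finite-dimensional space, seminorms with the same kernel are equivalent. On $\hat K$ this applies to $\|\nabla_w\hat v\|_{\hat K}$ and $|J_{\hat K}(\hat v)|$, by Lemma \ref{lem:kernel}. It also applies to $\|\nabla\hat w\|_{\hat K}$ and $|J_{\hat K}(\hat w)|$, and to the two norms $(\|\hat v_0\|_{\hat K}^2+\|\hat v_0-\hat v_b\|_{\partial\hat K}^2)^{1/2}$ and $m_{\hat K}(\hat v)$. Ranges are unchanged by $F$. Scale back, using \eqref{eq:piola} for the first pair, sum over $K$, and use the bounds on $\mathbb A$.
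\end{proof}

In particular $a_h$ is positive definite: a function of zero energy is constant on each element together with its faces, and vanishes on the boundary. Moreover, since $|J_K(v)|\le2m_K(v)$,
\begin{equation}\label{eq:inverse}
\|v\|_A\lesssim h^{-1}\|v\|_{0,h}\qquad\text{for all }v\in V_h .
\end{equation}

\section{The auxiliary space preconditioner}\label{sec:prec}

In this section we define the preconditioner, reduce its analysis to two properties of the prolongation, and read both properties off from the ranges.

To cover Section \ref{sec:reduced} as well, let $X$ be any nonzero subspace of $V_h$, and let $\Pi:\cV_h\to X$ be linear. Define $A:X\to X$, $\cA:\cV_h\to\cV_h$ and $\Pi^t:X\to\cV_h$ by
\[
\ldp Au,v\rdp=a_h(u,v),\qquad(\cA w,\phi)=(\mathbb A\nabla w,\nabla\phi),\qquad(\Pi^tv,w)=\ldp v,\Pi w\rdp .
\]
Let $\rho_A$ be the largest eigenvalue of $A$. By \eqref{eq:inverse}, $\rho_A\lesssim h^{-2}$. The smoother $R:X\to X$ and the auxiliary solver $\cB:\cV_h\to\cV_h$ are symmetric operators with
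\begin{align}
\ldp Rv,v\rdp&\simeq\rho_A^{-1}\ldp v,v\rdp&&\text{for all }v\in X,\label{eq:R}\\
(\cB\cA w,\cA w)&\simeq(\cA w,w)&&\text{for all }w\in\cV_h.\label{eq:cB}
\end{align}
The two preconditioners are defined by
\begin{align}
&\text{Additive}&&B=R+\Pi\cB\Pi^t,\label{eq:add}\\
&\text{Multiplicative}&&I-BA=(I-RA)(I-\Pi\cB\Pi^tA)(I-RA).\label{eq:mul}
\end{align}
(The factor $A$ in the middle of \eqref{eq:mul} is missing in \cite{CWWY}, evidently by a misprint.) The following is a form of Xu's theorem \cite{Xu96}.

\begin{theorem}\label{thm:abstract}
Assume \eqref{eq:R}, \eqref{eq:cB} and
\begin{align}
\|\Pi w\|_A&\lesssim\|w\|_{\cA}&&\text{for all }w\in\cV_h,\label{eq:stable}\\
\min_{w\in\cV_h}\big(h^{-2}\|v-\Pi w\|_{0,h}^2+\|w\|_{\cA}^2\big)&\lesssim\|v\|_A^2&&\text{for all }v\in X.\label{eq:split}
\end{align}
Then the operator \eqref{eq:add} is symmetric positive definite with $\kappa(BA)\lesssim1$. If $\omega=\lambda_{\max}(RA)<2$, the operator \eqref{eq:mul} is symmetric positive definite with $\kappa(BA)\lesssim(2-\omega)^{-1}$.
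\end{theorem}

\begin{proof}
The operators $S=RA$ and $T=\Pi\cB\Pi^tA$ are self-adjoint and nonnegative with respect to $a_h$. In both cases $BA$ is therefore self-adjoint with respect to $a_h$, so $B$ is symmetric. It remains to compare $a_h(BAv,v)$ with $\|v\|_A^2$.

Put $|v|_S^2=a_h(Sv,v)=\ldp RAv,Av\rdp$ and $|v|_T^2=a_h(Tv,v)=(\cB g,g)$, where $g=\Pi^tAv$. By \eqref{eq:R} and \eqref{eq:cB}, these are equivalent to $\rho_A^{-1}\|Av\|_{0,h}^2$ and $(\cA^{-1}g,g)$. That is,
\[
|v|_S\simeq\sup_{z\in X}\frac{a_h(v,z)}{\rho_A^{1/2}\|z\|_{0,h}},\qquad
|v|_T\simeq\sup_{w\in\cV_h}\frac{a_h(v,\Pi w)}{\|w\|_{\cA}} .
\]
Both are $\lesssim\|v\|_A$, by the definition of $\rho_A$ and by \eqref{eq:stable}. Conversely, with $w$ from \eqref{eq:split} and $\rho_A\lesssim h^{-2}$,
\[
\|v\|_A^2=a_h(v,v-\Pi w)+a_h(v,\Pi w)\lesssim(|v|_S+|v|_T)\,\|v\|_A .
\]
Thus $|v|_S^2+|v|_T^2\simeq\|v\|_A^2$, which is the claim for $BA=S+T$.

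In the multiplicative case, expanding \eqref{eq:mul} gives
\begin{equation}\label{eq:expand}
a_h(BAv,v)=2|v|_S^2-\|Sv\|_A^2+|v-Sv|_T^2 .
\end{equation}
Since $\|Sv\|_A^2\le\omega|v|_S^2$, the first two terms together lie between $(2-\omega)|v|_S^2$ and $2|v|_S^2$. Also $|Sv|_T\lesssim\|Sv\|_A\lesssim|v|_S$, so the triangle inequality gives
\[
|v|_S^2+|v-Sv|_T^2\simeq|v|_S^2+|v|_T^2\simeq\|v\|_A^2 .
\]
Hence $(2-\omega)\|v\|_A^2\lesssim a_h(BAv,v)\lesssim\|v\|_A^2$.
\end{proof}

For the original system, $X=V_h$ and $\Pi=Q_h=\{Q_0,Q_b\}$, where $Q_0$ and $Q_b$ are the $L^2$ projections onto $\PP_j$ on each element and onto $\PP_l$ on each face.

\begin{lemma}\label{lem:Q}
For $w\in\cV_h$ and $K\in\T_h$ we have $J_K(Q_hw)\subset J_K(w)$. Consequently $\|Q_hw\|_A\lesssim\|w\|_{\cA}$.
\end{lemma}

\begin{proof}
Each local projection either reproduces the linear function $w$ or, in degree zero, replaces it by its mean. This gives the inclusion, and Lemma \ref{lem:norms} gives the bound.
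\end{proof}

We need one familiar property of conforming meshes. A \emph{chain at a vertex $\vx$} is a sequence of elements containing $\vx$ in which consecutive elements share a face. If $\vx$ is interior, any two elements containing $\vx$ are linked by a chain. If $\vx\in\partial\Omega$, every element containing $\vx$ is linked by a chain to an element with a boundary face. To obtain the chain, follow a segment in a small ball about $\vx$ that avoids all mesh simplices of dimension at most $d-2$. In the first case it runs from one element to the other. In the second it runs towards a boundary face and is stopped when it first meets $\partial\Omega$.

The next lemma is the heart of the proof.

\begin{lemma}\label{lem:split}
For every $v\in V_h$ there is $w\in\cV_h$ with
\[
h^{-2}\|v-Q_hw\|_{0,h}^2+\|w\|_{\cA}^2\lesssim\|v\|_A^2 .
\]
\end{lemma}

\begin{proof}
The ranges of $v$ on two elements with a common face intersect, since both contain the values of $v_b$ on that face. The range on an element with a boundary face contains $0$. By the chain property, for each vertex $\vx$ the set
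\[
J_{\vx}=\bigcup_{K\ni\vx}J_K(v)
\]
is an interval, and it contains $0$ if $\vx\in\partial\Omega$. Choose any $w\in\cV_h$ with $w(\vx)\in J_{\vx}$ at every vertex.

For an element $K$, let $J_K^*$ be the union of the $J_{\vx}$ over the vertices of $K$. It is an interval, because each of these $J_{\vx}$ contains $J_K(v)$. It contains the vertex values of $w$, hence $J_K(w)$, hence $J_K(Q_hw)$ by Lemma \ref{lem:Q}. So $v$, $w$ and $Q_hw$ all take their values on $K$ in $J_K^*$, and
\[
\max\big\{m_K(v-Q_hw),\ |J_K(w)|\big\}\le|J_K^*|\le\sum_{K'\cap K\ne\emptyset}|J_{K'}(v)| .
\]
Each element meets a bounded number of others. Square, multiply by $h^{d-2}$, sum over $K$, and apply Lemma \ref{lem:norms}.
\end{proof}

Lemmas \ref{lem:Q} and \ref{lem:split} are \eqref{eq:stable} and \eqref{eq:split}. We have proved the following theorem.

\begin{theorem}\label{thm:full}
Let $X=V_h$ and $\Pi=Q_h$, and let the symmetric operators $R$ and $\cB$ satisfy \eqref{eq:R} and \eqref{eq:cB}. Then the additive preconditioner \eqref{eq:add} is symmetric positive definite, and $\kappa(BA)\lesssim1$. If $\omega=\lambda_{\max}(RA)<2$, then the multiplicative preconditioner \eqref{eq:mul} is symmetric positive definite, and $\kappa(BA)\lesssim(2-\omega)^{-1}$.
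\end{theorem}

\begin{remark}\label{rem:omega}
Hypotheses \eqref{eq:R} and \eqref{eq:cB} alone do not make the multiplicative preconditioner positive definite. Fix any $\omega>2$, and take $R=\omega\rho_A^{-1}I$ and $\cB=\varepsilon\cA^{-1}$. If $Av=\rho_Av$ with $v\ne0$, then $Sv=\omega v$, and \eqref{eq:expand} and \eqref{eq:stable} give
\[
a_h(BAv,v)\le\big[\omega(2-\omega)+C\varepsilon(\omega-1)^2\big]\|v\|_A^2 .
\]
This is negative on every mesh for a small fixed $\varepsilon$, although both hypotheses hold uniformly in $h$. The threshold $2$ therefore cannot be raised.

The condition is harmless in practice. For symmetric Gauss--Seidel, $I-RA$ is the product of an operator and its $a_h$-adjoint, so $\omega\le1$. Any other $R$ satisfying \eqref{eq:R} has $\omega\le1$ after damping by a mesh-independent factor.
\end{remark}

\section{The reduced system and its preconditioner}\label{sec:reduced}

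In this section we eliminate the element unknowns and show that \eqref{eq:stable} and \eqref{eq:split} survive the elimination. We assume that the mesh has an interior face, since otherwise no unknowns remain.

\subsection{Reduced system}
Let $V_0=\{v\in V_h:v_b=0\}$, and let $P_0$ be the $a_h$-orthogonal projection of $V_h$ onto $V_0$. Put
\[
H=I-P_0,\qquad V_r=HV_h .
\]
The function $Hv$ depends only on $v_b$: it has the least energy among all weak functions with these face values. Thus $V_r$ is parametrized by the face unknowns, and in these coordinates $a_h|_{V_r}$ is the Schur complement. By \eqref{eq:wg} and orthogonality, $u_r=Hu_h$ solves the reduced system
\[
a_h(u_r,v)=(f,v_0)\qquad\text{for all }v\in V_r .
\]
The remainder $u_h-u_r\in V_0$ is found element by element.

\subsection{Preconditioning the reduced system}
Let $A_r$ be the operator $A$ of Section \ref{sec:prec} for $X=V_r$. The prolongation of \cite{CWWY} is
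\[
\Pi_rw=H\{0,Q_bw\}=HQ_hw .
\]

\begin{lemma}\label{lem:H}
For all $z\in V_h$ we have $\|Hz\|_A\le\|z\|_A$ and $\|Hz\|_{0,h}\lesssim\|z\|_{0,h}$.
\end{lemma}

\begin{proof}
The first bound holds because $H$ is an orthogonal projection. Since $P_0z$ vanishes on the faces, each of its ranges contains $0$, so $m_K(P_0z)\le|J_K(P_0z)|$. Lemma \ref{lem:norms} and \eqref{eq:inverse} give
\[
\|P_0z\|_{0,h}\lesssim h\|P_0z\|_A\le h\|z\|_A\lesssim\|z\|_{0,h}.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:reduced}
Let $X=V_r$, $A=A_r$ and $\Pi=\Pi_r$, and let the symmetric operators $R$ and $\cB$ satisfy \eqref{eq:R} and \eqref{eq:cB}. Then the additive preconditioner \eqref{eq:add} is symmetric positive definite, and $\kappa(BA_r)\lesssim1$. If $\omega=\lambda_{\max}(RA_r)<2$, then the multiplicative preconditioner \eqref{eq:mul} is symmetric positive definite, and $\kappa(BA_r)\lesssim(2-\omega)^{-1}$.
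\end{theorem}

\begin{proof}
Lemmas \ref{lem:H} and \ref{lem:Q} give \eqref{eq:stable}. For $v\in V_r$, take $w$ from Lemma \ref{lem:split}. Since $v=Hv$, we have $v-\Pi_rw=H(v-Q_hw)$, and Lemma \ref{lem:H} gives \eqref{eq:split}. Apply Theorem \ref{thm:abstract}.
\end{proof}

\begin{remark}
The papers \cite{LiXieBPX,LXZ} allow meshes that are only shape-regular, and so does our argument. Use the diameter $h_K$ in place of $h$ on each element, and replace $h^{-2}\|z\|_{0,h}^2$ by $N(z)^2=\sum_Kh_K^{d-2}m_K(z)^2$. Elements that meet have comparable diameters, so the lemmas keep their proofs. As in \cite{LiXieBPX}, replace \eqref{eq:R} by the hypothesis that $R$ is symmetric positive definite with $\|z\|_A^2\lesssim\ldp R^{-1}z,z\rdp\lesssim N(z)^2$ on $X$. The proof of Theorem \ref{thm:abstract} then applies with the formula $|v|_S=\sup_za_h(v,z)/\ldp R^{-1}z,z\rdp^{1/2}$.
\end{remark}

\end{document}
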